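# A Pooled-Secant Quasi-Newton Method for Exact Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisen, Mokhtari and Ribeiro gave a linear convergence theorem for a primal-dual quasi-Newton method, assuming bounded Hessian approximations and positive dual curvature. We construct a gradient-only decentralized method that needs neither assumption and whose rate improves with the number of nodes. Consider $n$ nodes, dimension $p$, condition number $\kappa=L/\mu$ and diameter $D$. After $t$ iterations, with one gradient per node in each, the error decays as $\exp(-ct/(D\sqrt{\kappa_t}))$. Always $\kappa_t\le\kappa$, and up to logarithms $\kappa_t\le1+\delta/\mu+\kappa p/(nt)$, where $\delta$ measures the variation of the average Hessian. For least squares, $\tilde O(D+D^{2/3}(p\kappa/n)^{1/3})$ iterations suffice, against $D\sqrt\kappa$ for optimal first order methods. A lower bound for all randomized algorithms shows that this cube-root law is optimal up to logarithms. We also give an accelerated version for non-quadratic costs and a version that exchanges only $p$-vectors.

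## I. Introduction

In consensus optimization, the nodes of a network minimize the average of their private costs by communicating with their neighbors. For smooth and strongly convex costs, methods such as EXTRA [2] reach the exact solution at a linear rate. The best dimension-free rates are known and involve the square root of the condition number [3], [4].

Quasi-Newton methods try to reduce this dependence by estimating curvature from gradients. The primal-dual quasi-Newton (PD-QN) method of Eisen, Mokhtari and Ribeiro [1] does so in both the primal and the dual domain. Its convergence theorem uses the estimates only through uniform bounds on their eigenvalues, and therefore shows no benefit from learning them. One can instead run a centralized quasi-Newton method over a spanning tree. The whole network then produces one secant pair at a time, and in the worst case nothing is gained until the iteration count is comparable with the dimension.

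This paper uses the fact that $n$ nodes can produce $n$ different secant pairs at once. The pairs belong to different functions, which need not resemble each other. Convexity and smoothness nevertheless control the variance of their average. After $t$ iterations, the pooled pairs determine the average Hessian up to a constant factor and an additive error of about $Lp/(nt)$. We call the resulting algorithm the pooled-secant quasi-Newton (PS-QN) method.

Section II states the problem and reviews earlier work. Section III defines the curvature and variable updates. Section IV gives the convergence theorem, its two extensions and the lower bound. Proofs are in the appendices.

## II. Problem Formulation

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ nodes and diameter $D$. Node $i$ holds $f_i:\mathbb R^p\to\mathbb R$, and every node must approximate

$$x^*=\arg\min_x F(x),\qquad F=\frac1n\sum_{i=1}^nf_i .$$

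In one **iteration**, each node evaluates its own gradient at most once and then sends one message to each neighbor. Message length is unrestricted, except in Theorem 3, where a message has at most $p$ numbers. Arithmetic is exact.

As in [3], a rooted breadth-first spanning tree is available. The root can broadcast a point and obtain $\nabla F$ there in $O(D)$ iterations. The nodes know $n,D,\mu,L$ and start from a common point $x_0$.

Write $\Delta(x)=F(x)-F(x^*)$ and $R=\sqrt{2\Delta(x_0)/\mu}$. A point $x$ has **accuracy** $\varepsilon\in(0,1)$ if $\Delta(x)\le\varepsilon\Delta(x_0)$. This implies $\|x-x^*\|^2\le\varepsilon R^2$.

### A. The PD-QN guarantee

Theorem 1 and Corollary 1 of [1] state that the PD-QN iterates converge linearly to $x^*$. They assume:

- smooth, strongly convex, twice differentiable costs;
- bounds on the diagonal mixing weights;
- uniform eigenvalue bounds on the BFGS matrices;
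- positive curvature for all dual secant pairs.

We keep only the first hypothesis. Our algorithm differs from PD-QN: it is randomized, and it enforces consensus through the tree rather than through dual variables. No result of [1] is used in the proofs.

### B. Related Work

Table I summarizes the comparison. There $\chi$ is the inverse spectral gap of the mixing matrix, $\ell=\log(2\kappa/\varepsilon)$, and $\delta\in[0,L]$ is the Hessian variation defined in (4).

**Table I. Iterations needed for accuracy $\varepsilon$**

| Method | Oracle | Guarantee |
|---|---|---|
| PD-QN [1], DPDM [5] | gradients | linear rate |
| Optimal first order [3], [4] | gradients | $O(D\sqrt\kappa\,\ell)$, $O(\sqrt{\chi\kappa}\,\ell)$ |
| Compressed Newton [7] | Hessians | $O(\chi\ell)$ near $x^*$ |
| Any centralized method run over the tree | gradients | $\Omega(\min\{D\sqrt\kappa\,\ell,\,p\})$ in the worst case, even if $\delta=0$ (Theorem 4) |
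| **PS-QN** | gradients | the smaller of $O(D\sqrt\kappa\,\ell)$ and $\tilde O\big(D\ell\sqrt{1+\delta/\mu}+(D\ell)^{2/3}(p\kappa/n)^{1/3}\big)$ |

The linear rates of later decentralized quasi-Newton methods [5], [6] do not improve on the optimal first order rate. Superlinear convergence is known with exact Hessians [7], [8], and with greedy updates and finite-time consensus [9].

Centralized gradient-only methods now have global superlinear guarantees [10], which can be combined with acceleration [11]. When run over the tree, all of them are subject to the fourth row of the table. To our knowledge, no earlier result shows that the cost of learning curvature decreases with $n$ for arbitrarily heterogeneous costs, or determines that cost.

Several ingredients come from earlier work.

- Symmetrized gradient differences in random directions go back to Spall [12]. FedZeN [13] uses random-direction Hessian estimates in a federated setting.
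- Shifted Hessian estimates are standard in statistical preconditioning [14], [15].
- Theorem 2 uses Monteiro–Svaiter acceleration [16], in the ball form of [17] and with damping as in [18].
- Theorem 3 uses randomized routing [21] and three-dimensional matrix multiplication [22].
- The lower bound splits a quadratic between distant nodes, as in [3], [19], and reveals an invariant random matrix one query at a time, as in [20].

The new steps are the variance bound for pooled heterogeneous pairs, the rate it yields, and a lower bound that remains valid until the total number of queries is proportional to $p$.

**Notation remark.** Norms are Euclidean or spectral, and $\|x\|_G^2=x^TGx$. The orthogonal projection onto a subspace $U$ is $P_U$. Positive absolute constants are denoted by $c,C$ and may change between occurrences. The notations $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of $n,p,\kappa,\chi,\ell$ and $1/\eta$, where $\eta$ is the failure probability.

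## III. Pooled-Secant Quasi-Newton (PS-QN) Method

The method runs in stages. Each stage starts from a common point $x$, estimates curvature there, and then updates the point. If $\nabla F(x)=0$, the method stops.

### A. Curvature update

Set $h=\|\nabla F(x)\|/(L\sqrt{p\kappa})$. Node $i$ draws $m$ standard Gaussian vectors $v_{ij}$, independently of each other and of the other nodes. It computes the gradient variations

$$g_{ij}=\frac{\nabla f_i(x+hv_{ij})-\nabla f_i(x-hv_{ij})}{2h}.$$

One summation over the tree gives the root

$$B=\frac1{2nm}\sum_{i=1}^n\sum_{j=1}^m\big(g_{ij}v_{ij}^T+v_{ij}g_{ij}^T\big).\tag{1}$$

This takes $2m+O(D)$ iterations. For a shift $\lambda>0$, define

$$G_\lambda=4(B+\lambda I),\qquad a_\lambda=\sqrt{\mu/(48\lambda)}.\tag{2}$$

### B. Variable update

A **run** with parameters $(G,a)$ starts with $z=x$ and repeats Nesterov's step [24] in the metric $G$:

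$$y=\frac{x+az}{1+a},\qquad x^+=y-G^{-1}\nabla F(y),\qquad z^+=(1-a)z+ay-\frac1aG^{-1}\nabla F(y).\tag{3}$$

It returns the last $x$. Each step takes $O(D)$ iterations. The right shift depends on the unknown Hessian variation, so we try a geometric grid of shifts.

### C. PS-QN Summary

Let $J=\lceil\log_2\kappa\rceil+1$.

**Algorithm 1.** Start with $x=x_0$. For $s=0,1,2,\dots$, set $k=2^s$ and do the following.

1. Form $B$ at $x$ by (1), with $m=kD$.
2. For each $\lambda\in\{\mu,2\mu,\dots,2^{J-1}\mu\}$ with $G_\lambda\succ0$, make a run of $k$ steps from $x$ with parameters $(G_\lambda,a_\lambda)$.
3. Make a run of $Jk$ steps from $x$ with parameters $(LI,\kappa^{-1/2})$.
4. Let $\hat x$ be the returned point with the smallest $\|\nabla F\|$. If $\|\nabla F(\hat x)\|\le\|\nabla F(x)\|/\sqrt\kappa$, replace $x$ by $\hat x$. Broadcast $x$.

The estimate $x_{i,t}$ of node $i$ after $t$ iterations is the output of the last completed stage, or $x_0$ if there is none.

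**Remark 1.** Each tree edge carries one matrix per stage, hence $O(\log t)$ matrices in $t$ iterations. All other messages are vectors. On a star, the leaves can send their secant pairs directly, and no matrix is transmitted.

## IV. Convergence Analysis

**Assumption 1.** Each $f_i$ is twice differentiable and $\mu I\preceq\nabla^2f_i\preceq LI$, with $\mu>0$.

This is Assumption 2 of [1]. For $r\ge0$, let $\delta(r)$ be the least $\delta\ge0$ such that

$$\nabla^2F(x)\preceq2\nabla^2F(x')+\delta I\qquad\text{whenever }\|x-x'\|\le r.\tag{4}$$

This definition imposes no further condition, since $\delta(r)\le L$ always holds. It concerns only the average cost and says nothing about similarity between nodes. For quadratics, $\delta\equiv0$.

The first lemma bounds the error of the pooled estimate.

**Lemma 1.** Let Assumption 1 hold. Fix $x$, $h>0$ and $\eta\in(0,1)$. Put $H=\mathbb E\nabla^2F(x+hv)$ for a standard Gaussian $v$, and $\Lambda=8\log(4nmp\kappa/\eta)$. With probability at least $1-\eta$,

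$$2(H+\lambda I)\preceq G_\lambda\preceq6(H+\lambda I)\qquad\text{for all }\lambda\ge\max\Big\{\mu,\frac{27Lp\Lambda^2}{nm}\Big\}.$$

*Proof.* See Appendix A. ∎

The second lemma turns such a bound into a contraction.

**Lemma 2.** Let Assumption 1 hold, let $h$ be as in Section III-A, and put $r=\sqrt{2\Delta(x)/\mu}$. Suppose that $\lambda\ge\mu+\delta(9r)$ and

$$2(H+\lambda I)\preceq G\preceq12(H+\lambda I).$$

Then a run of $k$ steps from $x$ with parameters $(G,a_\lambda)$ returns a point $x'$ with $\Delta(x')\le2e^{-ka_\lambda}\Delta(x)$.

*Proof.* See Appendix B. ∎

We can now state the main result.

**Theorem 1.** Let Assumption 1 hold and let $\eta\in(0,1)$. Define

$$\kappa_t=\min\left\{\kappa,\ \ J^2\Big(1+\frac{\delta(9R)}\mu\Big)+J^3\log^2\!\Big(\frac{2np\kappa t}\eta\Big)\,\frac{\kappa p}{nt}\right\}.$$

With probability at least $1-\eta$, Algorithm 1 satisfies, for all nodes $i$ and all $t\ge1$,

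$$\frac\mu2\|x_{i,t}-x^*\|^2\le\Delta(x_{i,t})\le4\kappa^2\exp\Big(-\frac{ct}{D\sqrt{\kappa_t}}\Big)\Delta(x_0).\tag{5}$$

*Proof.* See Appendix B. ∎

Solving (5) for $t$ gives the iteration count.

**Corollary 1.** With probability at least $1-\eta$, all nodes reach accuracy $\varepsilon$ within

$$\min\Big\{O(D\sqrt\kappa\,\ell),\ \ \tilde O\Big(D\ell\sqrt{1+\delta(9R)/\mu}+(D\ell)^{2/3}(p\kappa/n)^{1/3}\Big)\Big\}\tag{6}$$

iterations.

Thus PS-QN always attains the accelerated first order rate. It is faster once $nt\gg p$, provided that $\delta(9R)\ll L$. For quadratics with $n\ge p\kappa$, it needs only $\tilde O(D\ell)$ iterations.

**Remark 2.** The proof of Lemma 2 uses (4) only within distance $7r$ of $x^*$, and $r\to0$ along the stages. If $\nabla^2F$ is continuous at $x^*$, the $\delta$ term therefore vanishes eventually. The asymptotic rate is then $\exp(-ct/(DJ))$.

When the Hessian varies substantially at distance $R$, an outer loop reduces the distance at which (4) is needed.

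**Theorem 2.** Let Assumption 1 hold, let $\bar R\ge R$ be known, and let $1\le K\le\sqrt\kappa$. With probability at least $1-\eta$, the method of Appendix C reaches accuracy $\varepsilon$ at all nodes within

$$\tilde O\left(\ell\left[DK+D\sqrt{\delta\big(18\bar R/K^{3/2}\big)/\mu}+D^{2/3}(Kp\kappa/n)^{1/3}\right]\right)$$

iterations.

*Proof.* See Appendix C. ∎

For example, suppose that $\nabla^2F$ is $M$-Lipschitz, so that $\delta(r)\le Mr$. Put $Q=1+M\bar R/\mu$ and take $K=Q^{2/7}$. If this exceeds $\sqrt\kappa$, use Corollary 1 instead. The bound becomes

$$\tilde O\Big(\ell\big[DQ^{2/7}+D^{2/3}Q^{2/21}(p\kappa/n)^{1/3}\big]\Big).$$

For $n\ge p\kappa$, only the first term remains. The exponent $2/7$ is that of optimal methods with exact Hessians [25]. Here it is reached with one gradient per node and iteration, and with only logarithmic dependence on the dimension.

We next restrict the messages to the size used by PD-QN. Let $W$ be a symmetric stochastic mixing matrix of $\mathcal G$, with second largest eigenvalue $1-1/\chi$.

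**Theorem 3.** Let Assumption 1 hold. Suppose that the nodes share a random string and have routing tables, computed in advance and independently of the costs. There is a version of PS-QN with messages of at most $p$ numbers that, with probability at least $1-\eta$, reaches accuracy $\varepsilon$ at all nodes within

$$\tilde O\Big(D\ell\sqrt{1+\delta(9R)/\mu}+(D\ell)^{2/3}(\chi p\kappa/n)^{1/3}+\chi\big(1+p/n^{2/3}\big)\Big)$$

iterations.

*Proof.* See Appendix D. ∎

For instance, take least squares on a bounded-degree expander with $n=p=\kappa$ and inverse-polynomial accuracy. Theorem 3 gives $\tilde O(n^{1/3})$ iterations. The optimal first order bound is $\tilde O(n^{1/2})$, and recovering a local Hessian takes $n$ gradient evaluations.

Finally, the term $\kappa p/(nt)$ in Theorem 1 cannot be improved beyond logarithms.

**Theorem 4.** Let $n\ge4$, and let $\mathcal G$ contain two sets of at least $n/4$ nodes each, at distance at least $d\ge1$. Suppose that

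$$1\le t\le p/C,\qquad \underline\kappa_t:=\kappa\min\{1,p/(nt)\}\ge C.$$

Consider any randomized algorithm that runs for $t$ iterations, with unrestricted messages and local computation. Its oracle may return values as well as gradients. There are quadratic costs satisfying Assumption 1 for which its output $\hat x$ obeys

$$\Delta(\hat x)\ge\frac c{\kappa^2}\exp\Big(-\frac{Ct}{d\sqrt{\underline\kappa_t}}\Big)\Delta(0)\tag{7}$$

with probability at least $3/4$. If the nodes use at most $t$ distinct query points altogether, the statement holds with $\kappa$ in place of $\underline\kappa_t$.

*Proof.* See Appendix E. ∎

The last sentence covers every centralized method run over the tree. The gain in Theorem 1 therefore requires different nodes to query different points.

**Corollary 2.** Suppose that $d\ge cD$ in Theorem 4, as on paths, cycles and square grids. Let $\kappa\ge C$, $\varepsilon\le c\kappa^{-4}$ and $D\ell\le\min\{p,p\kappa/n\}$. With unrestricted messages and success probability $2/3$, the optimal number of iterations for quadratic costs is

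$$\tilde\Theta\Big(\min\big\{D\sqrt\kappa\,\ell,\ \ (D\ell)^{2/3}(p\kappa/n)^{1/3},\ \ p\big\}\Big).$$

*Proof.* The first two upper bounds follow from (6), since $D\ell\le p\kappa/n$. For the third, each node recovers its quadratic from $p+1$ gradients, and the tree sums the results.

For the lower bound, let $t$ be a small constant multiple of the minimum. Then $t\le p/C$ and $\underline\kappa_t\ge C$. The exponent in (7) has magnitude at most $\ell/10$, so the right side exceeds $\varepsilon\Delta(0)$. ∎

## V. Conclusion

Pooling secant pairs replaces the condition number in the linear rate by $1+\delta/\mu+\kappa p/(nt)$, up to logarithms, under smoothness and strong convexity alone. For quadratic costs, the resulting dependence on dimension, network size, diameter and accuracy is optimal in the range of Corollary 2.

If the Hessian varies by order $L$ at every relevant scale, our bounds only match the first order rate. We have not shown that the $\delta$ terms, or the additional routing terms of Theorem 3, are optimal.

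## Appendix A: Proof of Lemma 1

We use the matrix Bernstein inequality [23, Theorem 1.4]. If $Z_j$ are independent, centered, symmetric $p\times p$ matrices with $\|Z_j\|\le b$ and $\|\sum_j\mathbb EZ_j^2\|\le\sigma^2$, then

$$\Pr\Big(\Big\|\sum_jZ_j\Big\|\ge\tau\Big)\le2p\exp\Big(-\frac{\tau^2/2}{\sigma^2+b\tau/3}\Big).$$

Let $\lambda$ be the smallest admissible shift. Put $N=nm$, $S=(H+\lambda I)^{-1/2}$ and $b_0=Lp\Lambda/\lambda$. It suffices to prove $\|S(B-H)S\|\le1/2$. Indeed, this gives $\pm(B-H)\preceq(H+\lambda I)/2$, which persists for larger shifts and implies the claim.

*Moments of one pair.* At node $i$, the map $v\mapsto g$ is odd and $L$-Lipschitz. Its Jacobian

$$A_i(v)=\tfrac12\big(\nabla^2f_i(x+hv)+\nabla^2f_i(x-hv)\big)$$

has mean $H_i=\mathbb E\nabla^2f_i(x+hv)$ and satisfies $A_i^2\preceq LA_i$. Gaussian integration by parts gives $\mathbb Egv^T=H_i$. Since $\mathbb Eg=0$, the Gaussian Poincaré inequality gives

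$$\mathbb E\langle u,g\rangle^2\le\mathbb E\|A_iu\|^2\le L\,u^TH_iu .$$

Write $a=Sg$ and $w=Sv$. Let $\bar{\mathbb E}$ denote expectation followed by averaging over the nodes. The average of the $H_i$ is $H$, so

$$\bar{\mathbb E}\,aa^T\preceq L\,SHS\preceq LI.\tag{8}$$

*Truncation.* Let $\mathcal A=\{\|v\|^2\le p\Lambda\}$ and $X=\frac12(aw^T+wa^T)\mathbf 1_{\mathcal A}$. A union bound over coordinates gives $\Pr(\mathcal A^c)\le2pe^{-\Lambda/2}$.

Since $\|a\|\|w\|\le L\|v\|^2/\lambda$, we have $\|X\|\le b_0$. By Cauchy–Schwarz and $\mathbb E\|v\|^4\le3p^2$,

$$\|\bar{\mathbb E}X-SHS\|\le\kappa\sqrt{3p^2}\sqrt{2pe^{-\Lambda/2}}\le1/4.\tag{9}$$

*Variance.* For a unit vector $u$,

$$\|Xu\|^2\le\tfrac12\big(\|w\|^2\langle a,u\rangle^2+\|a\|^2\langle w,u\rangle^2\big)\mathbf 1_{\mathcal A}.$$

On $\mathcal A$ we have $\|w\|^2\le p\Lambda/\lambda$. By (8), the first product has average at most $b_0$.

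The variable $\langle w,u\rangle$ is Gaussian with variance at most $1/\lambda$. Split according to whether its square exceeds $\Lambda/\lambda$. The second product then has average at most

$$\frac\Lambda\lambda\,\bar{\mathbb E}\|a\|^2+2b_0^2e^{-\Lambda/2}\le2b_0.$$

Here we used (8), $b_0\le\kappa p\Lambda$ and the definition of $\Lambda$. Hence $\|\bar{\mathbb E}X^2\|\le3b_0/2$.

*Concentration.* Apply Bernstein's inequality to the $N$ matrices $X-\mathbb EX$, with $b=2b_0$, $\sigma^2=3Nb_0/2$ and $\tau=N/4$. Since $N\ge27b_0\Lambda$, the failure probability is at most $2pe^{-N/(54b_0)}\le2pe^{-\Lambda/2}$.

The probability that any sample is truncated is at most $2Npe^{-\Lambda/2}$. These two probabilities sum to at most $\eta$. Outside both events, (9) gives $\|S(B-H)S\|\le1/2$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** We have $\|x-x^*\|\le r$ and $\|\nabla F(x)\|\le Lr$. Markov's inequality gives $\Pr(h\|v\|>r)\le1/\kappa$.

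Let $\|u-x^*\|\le7r$. If $h\|v\|\le r$, then (4) applies to $u$ and $x+hv$ in both orders, with distance at most $9r$. Otherwise we bound the Hessians by $LI$. Taking expectations,

$$\nabla^2F(u)\preceq2H+\lambda I,\qquad H\preceq2\nabla^2F(u)+\lambda I.$$

With $a=a_\lambda$, it follows that

$$\nabla^2F(u)\preceq G\preceq24\big(\nabla^2F(u)+\lambda I\big)\preceq a^{-2}\nabla^2F(u).\tag{10}$$

Since $G\succeq2\lambda I$, the ellipsoid $\mathcal D=\{u:a^2\|u-x^*\|_G^2\le2\mu r^2\}$ lies within distance $\sqrt{48}\,r<7r$ of $x^*$.

Consider the potential $E=\Delta(x)+\frac{a^2}2\|z-x^*\|_G^2$ along the run. By (10), its initial value is at most $2\Delta(x)=\mu r^2$, so initially $x=z\in\mathcal D$.

Suppose that $x,z\in\mathcal D$ and $E\le\mu r^2$. Then $y\in\mathcal D$. Also $x^+-x^*=(I-G^{-1}\bar H)(y-x^*)$, where $\bar H$ is the mean Hessian on $[x^*,y]$. As $0\preceq\bar H\preceq G$, we get $x^+\in\mathcal D$.

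Put $g=\nabla F(y)$. By (10) and convexity,

$$\begin{aligned}
F(x^+)&\le F(y)-\tfrac12\|g\|_{G^{-1}}^2,\\
F(y)&\le F(x)+\langle g,y-x\rangle,\\
F(y)&\le F(x^*)+\langle g,y-x^*\rangle-\tfrac{a^2}2\|y-x^*\|_G^2.
\end{aligned}$$

Let $w=(1-a)(z-x^*)+a(y-x^*)$. Then $aw=(1-a)(y-x)+a(y-x^*)$, and

$$\tfrac{a^2}2\|z^+-x^*\|_G^2=\tfrac{a^2}2\|w\|_G^2-a\langle g,w\rangle+\tfrac12\|g\|_{G^{-1}}^2.$$

Add this identity to the three inequalities, taken with weights $1$, $1-a$ and $a$. Convexity of $\|\cdot\|_G^2$ gives $E^+\le(1-a)E$. In particular $z^+\in\mathcal D$, and the lemma follows by induction. ∎

**Proof of Theorem 1.** We use $2\mu\Delta\le\|\nabla F\|^2\le2L\Delta$.

*Selection.* Let $\Delta_{\rm best}$ be the smallest gap among the points returned in a stage. Then $\|\nabla F(\hat x)\|^2\le2L\Delta_{\rm best}$.

If $\hat x$ is accepted, then $\Delta(\hat x)\le\min\{\Delta(x),\kappa\Delta_{\rm best}\}$. If it is rejected, then $\Delta(x)\le\kappa^2\Delta_{\rm best}$. So the gap never increases from one stage to the next, and each stage ends with gap at most $\kappa^2\Delta_{\rm best}$. In particular, $r\le R$ at every stage.

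*One stage.* Apply Lemma 1 to stage $s$, conditionally on the past, with failure probability $\eta2^{-s-1}$. Let $\Lambda_s$ be the corresponding logarithm. With probability at least $1-\eta$, its conclusion holds at all stages. Put

$$\lambda^*=\mu+\delta(9R)+\frac{27Lp\Lambda_s^2}{nkD}.$$

The potential argument above applies globally to the parameters $(LI,\kappa^{-1/2})$. Step 3 therefore gives $\Delta_{\rm best}\le2e^{-Jk/\sqrt\kappa}\Delta(x_0)$.

If $\lambda^*\le L$, the grid contains a shift in $[\lambda^*,2\lambda^*]$. Lemmas 1 and 2 then give

$$\Delta_{\rm best}\le2\exp\big(-k\sqrt{\mu/(96\lambda^*)}\big)\Delta(x_0).$$

If $\lambda^*>L$, the same bound follows from Step 3.

*Timing.* A stage takes at most $C_0JkD$ iterations, for an absolute constant $C_0$. If $t\ge C_0JD$, the last completed stage satisfies $t/(4C_0J)\le kD\le t$, and hence $\Lambda_s\le C\log(2np\kappa t/\eta)$. Substitution in the two bounds proves (5).

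If $t<C_0JD$, choose $c\le(\log2)/C_0$. The factor multiplying $\Delta(x_0)$ in (5) is then at least $4\kappa^22^{-J}\ge1$, and monotonicity suffices. ∎

## Appendix C: Proof of Theorem 2

Set $\lambda=\mu K^2$, $a=1/K$ and $\varrho=\bar R/K^{3/2}$.

**Inner routine.** Given $y$, we find $w$ and $\nu\ge\lambda$ such that

$$\|\nabla F(w)+\nu(w-y)\|\le\tfrac\nu2\|w-y\|,\tag{11}$$

and either $\nu=\lambda$ or $\|w-y\|\ge\varrho$. If $\nabla F(y)=0$, take $(w,\nu)=(y,\lambda)$.

Otherwise, start from the smallest $\nu=2^j\lambda\ge2L$ and $w=y-\nabla F(y)/\nu$. These satisfy (11). While $\nu>\lambda$ and $\|w-y\|<\varrho$, halve $\nu$ and run Algorithm 1 from $w$ on the costs $f_i+\frac\nu2\|\cdot-y\|^2$, with constants $(\nu,L+\nu)$. Stop that call when its output satisfies (11), and take this output as the new $w$.

Consider one call. Let $F_\nu$ be its average cost, $w_\nu$ the minimizer and $w$ the starting point. Since $w$ satisfies (11) for $2\nu$, we have $\|\nabla F_\nu(w)\|\le2\nu\|w-y\|$. The radius $R$ of the call is thus at most $2\|w-y\|\le2\varrho$. Its Hessian variation is at most that of $F$, and its condition number is at most $2\kappa/K^2$.

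Also $\|w-w_{2\nu}\|\le\|w-y\|/2$. The distance from $y$ to its proximal point increases as the penalty decreases, so $\|w_\nu-y\|\ge\|w-y\|/2$.

Condition (11) holds at every point within $\nu\|w_\nu-y\|/(4(L+\nu))$ of $w_\nu$. Accuracy $c\kappa^{-2}$ therefore suffices for the call. There are $O(J)$ calls, so by Corollary 1 the routine takes

$$\tilde O\Big(D+\frac DK\sqrt{\delta(18\varrho)/\mu}+D^{2/3}\Big(\frac{p\kappa}{nK^2}\Big)^{1/3}\Big)\tag{12}$$

iterations.

**Outer loop.** Start with $x=z=x_0$. In each step, apply the routine to $y=(x+az)/(1+a)$. With $g=\nabla F(w)$, $\gamma=\lambda/\nu$ and $b=\gamma a$, set

$$x^+=\frac{(1-\gamma)x+(\gamma+b)w}{1+b},\qquad z^+=\frac{z+bw-bg/\mu}{1+b}.$$

The point $z^+$ minimizes

$$\psi(u)=\tfrac\mu2\|u-z\|^2+b\big(\langle g,u-w\rangle+\tfrac\mu2\|u-w\|^2\big).$$

Dropping the last square gives $\psi(z^+)\ge b\langle g,z-w\rangle-b^2\|g\|^2/(2\mu)$. Strong convexity of $F$ gives

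$$\psi(z^+)+(1+b)\tfrac\mu2\|z^+-x^*\|^2=\psi(x^*)\le\tfrac\mu2\|z-x^*\|^2-b\Delta(w).$$

Convexity gives $(1+b)\Delta(x^+)\le\Delta(x)-\gamma\langle g,x-w\rangle+b\Delta(w)$. Adding these, the potential $E=\Delta(x)+\frac\mu2\|z-x^*\|^2$ satisfies

$$(1+b)E^+\le E-\gamma(1+a)\langle g,y-w\rangle+\frac{\gamma\|g\|^2}{2\nu}.$$

Squaring (11) yields $\langle g,y-w\rangle\ge\|g\|^2/(2\nu)+\frac{3\nu}8\|w-y\|^2$. Hence

$$(1+b)E^+\le E-\tfrac{3\lambda}8\|w-y\|^2.$$

Initially $E\le2\Delta(x_0)\le\mu\bar R^2$. A step with $\nu>\lambda$ lowers $E$ by at least $3\mu\bar R^2/(8K)$, so there are at most $8K/3$ such steps. Every other step divides $E$ by at least $1+1/K$.

Thus $O(K\ell)$ steps suffice. Multiply by (12), and divide $\eta$ equally among the calls. ∎

## Appendix D: Proof of Theorem 3

**Routing.** We claim that any fixed transfer in which each node sends and receives at most $b$ numbers takes $\tilde O(\chi\lceil b/p\rceil)$ iterations.

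By edge coloring of a bipartite multigraph, the transfer splits into $b$ partial permutations of single numbers. We can execute $p$ of them simultaneously, so it suffices to route one permutation $\pi$.

Let $\bar W=(I+W)/2$ and $\tau=\lceil2\chi\log(2n)\rceil$. For $s\ge\tau$, every entry of $\bar W^s$ lies in $[1/(2n),3/(2n)]$. Independently for each $i$, choose a walk of $\bar W$ of length $2\tau+1$ from $i$, conditioned to end at $\pi(i)$. The expected number of walks using an edge $(u,v)$ in step $s+1$ is at most

$$2n\bar W_{uv}\sum_i(\bar W^s)_{iu}(\bar W^{2\tau-s})_{v,\pi(i)}\le3,$$

because one of the two exponents is at least $\tau$.

By Chernoff's bound, there is a choice of walks with load $O(\log(n\tau))$ on every edge in every step. Store this choice in the tables. Executing the steps in order proves the claim.

**Forming $B$.** Draw the $v_{ij}$ from the shared string, so that every node knows all of them. If $n\le p$, use one group of nodes. Otherwise, split the nodes into groups of sizes between $p$ and $2p$.

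Within a group, divide the rows of the group's sum $\sum g_{ij}v_{ij}^T$ evenly among the members. To compute a row, a node needs only the corresponding coordinate of each $g_{ij}$. This is a transfer with $b=O(mp)$.

Add corresponding rows across groups along a binary tree. Then symmetrize and spread the entries evenly over the network. These operations take $O(\log n)$ transfers with $b=O(p+p^2/n)$.

**Multiplication.** To multiply two evenly stored matrices, cut them into $q\times q$ arrays of blocks, where $q=\min\{p,\lfloor n^{1/3}\rfloor\}$. Assign the $q^3$ block products to distinct nodes.

Each such node receives and returns $O(p^2/q^2)$ numbers. Each owner of entries sends and receives $O(q(1+p^2/n))$ numbers. A product therefore takes $\tilde O(\chi(1+p/n^{2/3}))$ iterations.

**Inversion.** For each shift in the grid, put $Z=I-G_\lambda/(18L)$ and $j_0=\lceil\log_2(9\kappa)\rceil$. Compute

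$$M_\lambda=\frac1{18L}\prod_{j=0}^{j_0-1}\big(I+Z^{2^j}\big).$$

When the conclusion of Lemma 1 holds for $\lambda$, we have $2\mu I\preceq G_\lambda\preceq18LI$ and $M_\lambda=G_\lambda^{-1}(I-Z^{2^{j_0}})$. Thus $G_\lambda\preceq M_\lambda^{-1}\preceq2G_\lambda$, and Lemma 2 applies with $G=M_\lambda^{-1}$.

Use $M_\lambda$ in place of $G^{-1}$ in (3), without testing definiteness. The selection argument of Appendix B is valid whatever the other runs return. A product of $M_\lambda$ with a vector takes one broadcast and one summation of $p$-vectors over the tree.

**Total cost.** Use $m=\lceil kD/\chi\rceil$ in Algorithm 1. A stage takes $\tilde O(kD+\chi(1+p/n^{2/3}))$ iterations. By Appendix B, it reaches accuracy $\varepsilon$ once $k$ exceeds

$$\ell\sqrt{1+\delta(9R)/\mu+\chi p\kappa/(nkD)}$$

by a polylogarithmic factor. Solving for $kD$ and summing over the logarithmically many stages proves the theorem. ∎

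## Appendix E: Proof of Theorem 4

### 1) The instance

Let $N=\lfloor p/2\rfloor$ and write $x=(x',x'')\in\mathbb R^N\times\mathbb R^N$. If $p$ is odd, the remaining coordinate enters only through $\mu\|x\|^2/2$ and can be ignored.

Let $O_1,O_2$ be independent Haar orthogonal matrices, and define the orthogonal map $O(x',x'')=(O_2x'',O_1x')$.

For a large absolute constant $C_0$, put $k=\lfloor\min\{n/4,\ p/(C_0t)\}\rfloor\ge1$. For the last statement of the theorem, put $k=\lfloor n/4\rfloor$ instead, and read $\kappa$ for $\underline\kappa_t$ below. Choose sets $S_1,S_2$ of $k$ nodes each, at distance at least $d$.

Let $\beta=Lk/(4n)$. Define $\rho=1-\sigma\in(0,1)$ by $\sigma^2/\rho=\mu/\beta$. Then $\kappa^{-1/2}\le\sigma\le\sqrt{8C_0/\underline\kappa_t}$. By the hypotheses, we may take $\sigma$ small and $N$ large.

Fix a unit vector $b$. Every node has the cost $\frac\mu2\|x\|^2-\frac\beta\rho\langle b,x\rangle$. The nodes of $S_1$ add $\frac L8\|x''-O_1x'\|^2$, and those of $S_2$ add $\frac L8\|x'-O_2x''\|^2$. Assumption 1 holds, and

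$$\nabla F(x)=\frac\beta\rho\big[(I-\rho O)(I-\rho O^T)x-b\big].\tag{13}$$

### 2) Ordering the queries

Fix the random seed of the algorithm. A query at $S_j$ can be answered with one product with $O_j$ and one with $O_j^T$.

During $d$ consecutive iterations, the queries of either set cannot depend on the answers that the other set receives in that period. We may therefore order the products in blocks, each involving only one of the two matrices, so that every query is determined by earlier answers.

Append the four products needed to compute $\hat y=(I-\rho O^T)\hat x$ and $O\hat y$. The number of blocks is then at most $B_0=2t/d+6$.

Discard products whose answers are already known. At most $q=\lfloor8p/C_0\rfloor$ products remain, in either case of the theorem. Thus $q/N$ is as small a constant as we wish.

### 3) The revealed operator

At any time, $O_j$ is known on a subspace $U_j$, with image $V_j$. We regard these as subspaces of the corresponding coordinate blocks, and take their complements within those blocks. Put

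$$U=U_1\oplus U_2,\qquad V=OU,\qquad T=OP_U.$$

A new product replaces $T$ by $T+vu^T$, for unit vectors $u\in U_j^\perp$ and $v\in V_j^\perp$. By invariance of Haar measure, conditionally on the past:

- for a product with $O_j$, the vector $u$ is fixed and $v$ is uniform on its sphere;
- for a product with $O_j^T$, the vector $v$ is fixed and $u$ is uniform on its sphere.

Both spheres lie in spaces of dimension at least $N/2$. Define

$$\Sigma=P_{U^\perp}(I-\rho T)^{-1},\qquad r=\Sigma b,\qquad A=\Sigma|_{V^\perp},\qquad\Phi=\operatorname{tr}(I-A^TA).$$

The map $A$ is a contraction. Indeed, if $w\in V^\perp$ and $y=w+\rho Ty$, then $\|y\|^2=\|w\|^2+\rho^2\|P_Uy\|^2$, so $\|P_{U^\perp}y\|\le\|w\|$. Hence $\Phi\ge0$. Initially $\Phi=0$ and $r=b$.

At the end, $\hat y\in U$, so $r=\Sigma[b-(I-\rho O)\hat y]$. Since $\|\Sigma\|\le1/\sigma$, equation (13) gives $\|\nabla F(\hat x)\|\ge\sigma\|r\|\,\|\nabla F(0)\|$. Therefore

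$$\Delta(\hat x)\ge\kappa^{-2}\|r\|^2\Delta(0).\tag{14}$$

It remains to bound the final $\|r\|$ from below. For one product, write

$$\alpha=\rho u^TAv,\qquad g=P_{u^\perp}Av,\qquad g'=P_{v^\perp}A^Tu,$$

$$\bar A=P_{u^\perp}AP_{v^\perp},\qquad s=u^Tr,\qquad\bar r=r-su.$$

The Sherman–Morrison formula gives

$$A^+=\bar A+\frac{\rho\,gg'^T}{1-\alpha},\qquad r^+=\bar r+\frac{\rho s\,g}{1-\alpha}.\tag{15}$$

We use three elementary facts about the uniform vector.

- A linear form of norm at most one has $L^8$ norm $O(N^{-1/2})$.
- A quadratic form of norm at most one has variance $O(1/N)$.
- The variable $(1-|\alpha|)^{-1}$ has bounded $L^{16}$ norm. This holds because a coordinate in dimension $N'$ has density proportional to $(1-x^2)^{(N'-3)/2}$.

Changing the sign of the uniform vector changes the sign of $\alpha$. Averaged over this sign change, $(1-\alpha)^{-2}$ is at least one. For an odd function $Z$ of the uniform vector, $Z/(1-\alpha)$ averages to $Z\alpha/(1-\alpha^2)$. By Hölder's inequality, every odd $Z$ with $L^8$ norm $O(N^{-1/2})$ satisfies

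$$\Big|\mathbb E\frac Z{1-\alpha}\Big|\le\frac CN,\qquad\mathbb E\Big(\frac Z{1-\alpha}\Big)^2\le\frac CN.\tag{16}$$

In the one-step estimates below, expectations are conditional on the past and constants do not depend on $C_0$.

### 4) The defect $\Phi$ stays small

The dimension of $V^\perp$ drops by one at each product. By (15),

$$\Phi^+-\Phi=-1+\frac{\alpha^2}{\rho^2}+\|g\|^2+\|g'\|^2-\frac{\rho^2\|g\|^2\|g'\|^2}{(1-\alpha)^2}-\frac{2\rho\,g^T\bar Ag'}{1-\alpha}.$$

The quantity $g^T\bar Ag'$ is odd. It differs from the linear form $v^TA^TAA^Tu$ by at most $3|u^TAv|$, so (16) applies to it.

The norms $\|g\|,\|g'\|\le1$ are even, and

$$-1+\|g\|^2+\|g'\|^2-\|g\|^2\|g'\|^2\le0.$$

Consequently $\mathbb E(\Phi^+-\Phi)\le2\sigma+C/N$.

After $j$ products, $\Phi+(q-j)(2\sigma+C/N)$ is thus a nonnegative supermartingale in $j$. For $q/N$ small, its maximal inequality shows that with probability at least $0.9$,

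$$\Phi\le\sigma N+1\qquad\text{at all times.}\tag{17}$$

### 5) The loss in one block

Put $\theta=8(\sigma+1/N)\le1/2$. During a block involving $O_j$, let $\Pi$ project onto the coordinate block on which $O_j$ acts. Define

$$\mathcal Q(w)=\|w\|^2-\theta\|\Pi w\|^2,$$

and use the same symbol for the associated bilinear form. Since $\Pi u=u$, formula (15) gives

$$\mathcal Q(r^+)-\mathcal Q(r)=\frac{2\rho s\,\mathcal Q(\bar r,g)}{1-\alpha}+s^2\Big[\frac{\rho^2\mathcal Q(g)}{(1-\alpha)^2}-(1-\theta)\Big].\tag{18}$$

Assume that $r\ne0$ and that (17) has held so far. We claim that $\xi=\mathcal Q(r^+)/\mathcal Q(r)-1$ satisfies

$$\mathbb E\xi\ge-C/N,\qquad\operatorname{Var}\xi\le C/N.\tag{19}$$

Note that $\mathcal Q(r)\ge\|r\|^2/2$. The quantity $s\,\mathcal Q(\bar r,g)/\|r\|^2$ is odd and is bounded by the absolute value of a linear form of norm at most one. So (16) handles the first term of (18).

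If $u$ is the uniform vector, then $s$ is a linear form. The second term of (18) then has $L^2$ norm $O(\|r\|^2/N)$, which proves (19) in this case.

If $v$ is the uniform vector, then $s$ is fixed and $\mathcal Q(g)$ is a quadratic form in $v$ of norm at most one. The bracket in (18) therefore has variance $O(1/N)$. It remains to show that its mean is nonnegative.

The subspace $V_j^\perp$ lies in the coordinate block annihilated by $\Pi$, and $\Sigma=P_{U^\perp}+\rho\Sigma T$. Hence $\Pi A$ has rank at most $q$ on $V_j^\perp$, and $\mathbb E\|\Pi g\|^2\le2q/N\le1/2$. Using (17),

$$\mathbb E\,\rho^2\mathcal Q(g)\ge\rho^2\Big(1-\frac{2\Phi}N\Big)-\frac2N-\frac\theta2\ge1-\theta.$$

Since $\mathcal Q(g)$ is nonnegative and even, division by $(1-\alpha)^2$ does not decrease its mean. This proves (19).

### 6) Conclusion

For each product, put $\zeta=\xi-\max\{\mathbb E\xi,0\}$. Put $\zeta=0$ once (17) fails, $r$ vanishes, or the products end. By (19), $|\mathbb E\zeta|\le C/N$ and $\mathbb E\zeta^2\le C/N$.

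For $q/N$ small, Markov's inequality and the orthogonality of martingale increments give

$$\sum\zeta^2\le\tfrac14,\qquad\sum\zeta\ge-\tfrac14$$

with probability at least $0.9$.

Suppose that this event and (17) both hold, which has probability at least $0.8$. Then every $1+\xi$ is at least $1/2$, so $r$ never vanishes. Since $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$, we get $\prod(1+\xi)\ge e^{-1/2}$.

At the two ends of each block, use $(1-\theta)\|r\|^2\le\mathcal Q(r)\le\|r\|^2$. The final vector $r$ then satisfies

$$\|r\|^2\ge e^{-1/2}(1-\theta)^{B_0}\ge c\exp(-32\sigma t/d),$$

because $B_0=O(N)$.

Together with (14) and the upper bound on $\sigma$, this proves (7) with probability at least $0.8$ over $(O_1,O_2)$, for every seed. By averaging, some fixed pair $(O_1,O_2)$ gives the same probability over the seed. ∎
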